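# Matrix Kesten Recursion and Inverse-Wishart Ensemble: a Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gautié, Bouchaud and Le Doussal found that the continuum limit of the matrix Kesten recursion, with drift $m$ and noise strength $\sigma$, relaxes to the inverse-Wishart ensemble when $m<\sigma^2/\beta$. We give a short proof of this convergence in law, for real symmetric ($\beta=1$) and complex Hermitian ($\beta=2$) matrices of any size and any positive definite initial condition. Stationarity reduces to the fundamental theorem of calculus along straight lines in the space of inverse matrices. The initial condition is forgotten because the diagonal entries of a dual process are scalar geometric Brownian motions. The proof needs no eigenvalue dynamics, invariant Laplacian, Lyapunov spectrum or ergodic theorem. It also applies directly to the discrete recursion with log-normal noise, which under the same condition has the same limit whenever the step $\epsilon$ and the number of steps $n$ satisfy $\epsilon\to0$ and $n\epsilon\to\infty$.

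## I. Introduction

A quantity that is repeatedly multiplied by a random factor, and fed by a constant source, tends to develop a power-law tail. This mechanism, analysed by Kesten [1], accounts for broad distributions of trapping times in random media and of discounted cash flows in finance. Gautié, Bouchaud and Le Doussal [2] extended it to positive definite matrices. Their main result is that, in the continuum limit, the equilibrium is an inverse-Wishart matrix.

The aim of this paper is to prove that result by elementary means. We first recall what is known and define the model.

### A. Overview of the scalar case

The scalar recursion is $Z_{n+1}=\xi_n(\epsilon+Z_n)$, with independent, identically distributed positive $\xi_n$. For weak noise and small $\epsilon$ it is described by the Itô equation

$$
dU_t=(1+mU_t)\,dt+\sqrt2\,\sigma U_t\,dw_t ,
$$

where $w$ is a standard Brownian motion. When $m<\sigma^2$, the inverse $1/U_t$ converges in law to a gamma variable [3,4]. Written in terms of the time integral of a geometric Brownian motion, this is Dufresne's identity.

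### B. Matrix models

Rider and Valkó [5] proved the matrix Dufresne identity, in which the gamma law becomes a Wishart law. O'Connell [6] gave another proof using invariant calculus on the cone of positive matrices. Grabsch and Texier [7] met the identity in the study of disordered wires.

Exactly solvable discrete versions were found by Arista, Bisi and O'Connell [8], and by Chhaibi and Defosseux [9], who reach the continuum through an invariance principle on Lie groups. Assiotis and Mirsajjadi [10] treated the relaxation of the eigenvalues for $\beta=2$. Recently, Kołodziejek and Szpojankowski [11] determined the tail exponent of orthogonally invariant discrete recursions from their diagonal entries. Section IV explains what we borrow from these works and which steps we remove.

### C. Definition of the model and main result

Fix $N\geq1$, $\beta\in\{1,2\}$, $\sigma>0$ and $m\in\mathbb R$. Let $\mathcal P$ be the cone of $N\times N$ positive definite matrices, real symmetric if $\beta=1$ and complex Hermitian if $\beta=2$. We write $\|\cdot\|$ for the operator norm.

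Let $B_t$ be the GOE or GUE Brownian motion, normalized so that for self-adjoint $M$

$$
\mathbb E\big[(\operatorname{tr}MB_t)^2\big]=\frac{2t}{\beta}\operatorname{tr}M^2,\qquad \mathbb E[B_t^2]=t\Big(N-1+\frac2\beta\Big)I. \tag{1}
$$

The recursion of [2] is

$$
Z_{n+1}=\sqrt{\epsilon I+Z_n}\;\xi_n\sqrt{\epsilon I+Z_n},\qquad \xi_n=\exp\big(\gamma\epsilon I+\sigma\sqrt\epsilon\,B^{(n)}\big), \tag{2}
$$

where the $B^{(n)}$ are independent copies of $B_1$ and $\gamma=m-\frac{\sigma^2}{2}(N-1+\frac2\beta)$. Its continuum version, with $t=n\epsilon$, is

$$
dU_t=(I+mU_t)\,dt+\sigma\sqrt{U_t}\,dB_t\sqrt{U_t}\qquad\text{(Itô)}. \tag{3}
$$

Set $\nu=1-\beta m/\sigma^2$. For $\nu>0$, let $V$ be a Wishart matrix, with density on $\mathcal P$ proportional to

$$
\omega(V)=(\det V)^{\nu-1}e^{-\frac{\beta}{\sigma^2}\operatorname{tr}V}. \tag{4}
$$

The inverse-Wishart ensemble is the law of $U_*=V^{-1}$. Its density (see Appendix A) is

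$$
P_{\rm stat}(U)\ \propto\ (\det U)^{\beta\left(\frac m{\sigma^2}-N+1\right)-2}\,e^{-\frac\beta{\sigma^2}\operatorname{tr}U^{-1}}. \tag{5}
$$

**Theorem.** *Let $U_0$ be any random element of $\mathcal P$ independent of $B$. Equation (3) has a unique solution, which stays in $\mathcal P$ for all times.*

*(i) If $m<\sigma^2/\beta$, then (5) is the unique stationary law of (3), and $U_t$ converges in law to $U_*$ as $t\to\infty$.*

*(ii) If $m\geq\sigma^2/\beta$, then $\operatorname{tr}U_t\to\infty$ in probability, and there is no stationary law.*

*(iii) If $m<\sigma^2/\beta$ and $Z_0$ is a fixed positive semidefinite matrix, then $Z_n$ converges in law to $U_*$ whenever $\epsilon\to0$ and $n\epsilon\to\infty$.*

Part (i) is the main result of [2], and part (ii) shows that its condition is sharp. Part (iii) shows that the order of the continuum and large-time limits does not matter. The mapping to fermions in a Morse potential and the large-$N$ analysis are separate results of [2], which we neither use nor reprove.

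We now choose units. With $c=\sigma^2/\beta$, replace $U_t$ by $cU_{t/c}$, $Z_n$ by $cZ_n$, $U_*$ by $cU_*$ and $\epsilon$ by $c\epsilon$. This turns $(m,\gamma,\sigma^2)$ into $(m/c,\gamma/c,\beta)$ and leaves $\nu$ unchanged. We may therefore assume from now on that

$$
\sigma^2=\beta,\qquad \nu=1-m,\qquad \omega(V)=(\det V)^{-m}e^{-\operatorname{tr}V}.
$$

### D. Outline

Section II proves (i) and (ii). Section III proves (iii) and is not needed for the continuous model. Section IV compares the argument with earlier proofs. Two appendices state the classical facts that we use and recover the eigenvalue density and its heavy tail.

## II. Matrix Kesten recursion in continuous time

We treat (3) together with its sourceless version:

$$
dX_t=(aI+mX_t)\,dt+\sigma\sqrt{X_t}\,dB_t\sqrt{X_t},\qquad a\in\{0,1\}.
$$

The solution is called $U$ when $a=1$ and $Y$ when $a=0$. The coefficients are smooth on $\mathcal P$, so there is a unique solution up to the time $\zeta$ at which it leaves all compact subsets of $\mathcal P$. By (1), for a fixed self-adjoint $\Theta$,

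$$
\operatorname{tr}\Theta X\ \text{ has drift }\ a\operatorname{tr}\Theta+m\operatorname{tr}\Theta X\ \text{ and quadratic variation }\ 2\operatorname{tr}(\Theta X\Theta X)\,dt. \tag{6}
$$

Take for $\Theta$ the projection on the $i$-th coordinate. By Lévy's characterization there is a standard Brownian motion $w_i$ such that

$$
dX_{ii}=(a+mX_{ii})\,dt+\sqrt2\,X_{ii}\,dw_i .
$$

This linear equation does not explode, so $\operatorname{tr}X$ stays bounded on bounded time intervals. Itô's formula also gives

$$
d\log\det X=(a\operatorname{tr}X^{-1}+N\gamma)\,dt+\sigma\,d\operatorname{tr}B ,
$$

so $\det X$ stays away from zero on such intervals. Hence $\zeta=\infty$. For $a=0$, the diagonal equation is solved by

$$
(Y_s)_{ii}=(Y_0)_{ii}\,e^{\sqrt2\,w_i(s)-\nu s}. \tag{7}
$$

The correlations between the $w_i$ will play no role.

The proof revolves around the following function of $\Theta,U\in\mathcal P$, which by (6) is the drift of $e^{-\operatorname{tr}\Theta U_t}$ when $U_t=U$:

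$$
h(\Theta,U)=\big[\operatorname{tr}(\Theta U\Theta U)-m\operatorname{tr}\Theta U-\operatorname{tr}\Theta\big]\,e^{-\operatorname{tr}\Theta U}. \tag{8}
$$

Since $0\leq\operatorname{tr}(\Theta U\Theta U)\leq(\operatorname{tr}\Theta U)^2$, it satisfies

$$
|h(\Theta,U)|\leq1+|m|+\operatorname{tr}\Theta. \tag{9}
$$

### A. Stationary solution: a total derivative

Assume $\nu>0$. Fix $\Theta\in\mathcal P$ and set

$$
g(V)=e^{-\operatorname{tr}\Theta V^{-1}}\,(\det V)^{-m}\,e^{-\operatorname{tr}V}.
$$

Differentiate $g$ in the constant direction $\Theta$. The logarithmic derivatives of its three factors are $\operatorname{tr}(\Theta V^{-1}\Theta V^{-1})$, $-m\operatorname{tr}\Theta V^{-1}$ and $-\operatorname{tr}\Theta$. These are the three terms of (8), so

$$
h(\Theta,V^{-1})\,\omega(V)=\frac{d}{dr}\,g(V+r\Theta)\Big|_{r=0}. \tag{10}
$$

Every line of direction $\Theta$ meets $\mathcal P$ in an open half-line. At one end an eigenvalue tends to $0$, and at the other the eigenvalues tend to $\infty$. If $v_1,\dots,v_N$ are the eigenvalues of $V$ and $\theta>0$ is the smallest eigenvalue of $\Theta$, then

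$$
g(V)\leq\prod_{i=1}^N v_i^{-m}e^{-v_i-\theta/v_i}.
$$

Each factor is bounded and vanishes at $0$ and at $\infty$. Thus $g$ vanishes at both ends of the half-line, and (10) integrates to zero along it. By (9), the left side of (10) is integrable over $\mathcal P$. Fubini's theorem gives

$$
\mathbb E\,h(\Theta,U_*)=0\qquad\text{for all }\Theta\in\mathcal P. \tag{11}
$$

### B. Finite-time solution: duality

Here $m$ is arbitrary. Let $Y$ start from $\Theta\in\mathcal P$ and be independent of $U$, and put $A_s=\int_0^s\operatorname{tr}Y_r\,dr$.

The first two terms of (8) are symmetric in the two arguments, and the third is produced by differentiating $e^{-A_s}$. Therefore (6) shows that, for fixed $y,u\in\mathcal P$, both

$$
e^{-\operatorname{tr}yU_t}-\int_0^th(y,U_r)\,dr
\qquad\text{and}\qquad
e^{-A_s-\operatorname{tr}Y_su}-\int_0^se^{-A_r}h(Y_r,u)\,dr
$$

are local martingales. They are bounded on bounded time intervals, by (9) and because $\int_0^se^{-A_r}\operatorname{tr}Y_r\,dr\leq1$. Hence they are martingales.

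Define

$$
F(s,t)=\mathbb E\,e^{-A_s-\operatorname{tr}Y_sU_t},\qquad G(s,t)=\mathbb E\big[e^{-A_s}h(Y_s,U_t)\big].
$$

By (7), the supremum of $\operatorname{tr}Y$ over a bounded time interval is integrable. So $G$ is continuous, by (9) and dominated convergence. Using the first martingale conditionally on $Y$, and the second conditionally on $U$, we get

$$
F(s,t)=F(s,0)+\int_0^tG(s,r)\,dr=F(0,t)+\int_0^sG(r,t)\,dr .
$$

Thus $F$ is $C^1$ with $\partial_sF=\partial_tF=G$, and $F(s,t-s)$ does not depend on $s\in[0,t]$. The equality $F(0,t)=F(t,0)$ reads

$$
\mathbb E\,e^{-\operatorname{tr}\Theta U_t}=\mathbb E\,e^{-A_t-\operatorname{tr}Y_tU_0}. \tag{12}
$$

### C. Large-time limit

Let $\nu>0$, and suppose first that $U_0$ has the law of $U_*$. Then $G(s,0)=0$ by (11), so

$$
F(0,t)=F(t,0)=F(0,0).
$$

The Laplace transform of $U_t$ is constant in time, which means that the inverse-Wishart law is stationary.

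Now let $U_0$ be arbitrary, and subtract from (12) the same identity for the stationary solution. With $U_0$, $U_*$ and $Y$ independent,

$$
\big|\mathbb E\,e^{-\operatorname{tr}\Theta U_t}-\mathbb E\,e^{-\operatorname{tr}\Theta U_*}\big|\leq\mathbb E\,\big|e^{-\operatorname{tr}Y_tU_0}-e^{-\operatorname{tr}Y_tU_*}\big|.
$$

By (7), $\|Y_t\|\leq\operatorname{tr}Y_t\to0$ almost surely, so the right side tends to zero by bounded convergence. The continuity theorem for Laplace transforms (Appendix B) shows that $U_t\to U_*$ in law. As this holds for every initial law, there is no other stationary law. This proves (i).

If $\nu\leq0$, take $\Theta=I$. Then (7) gives $A_\infty\geq\int_0^\infty e^{\sqrt2\,w_1(s)}ds$, which is almost surely infinite by the recurrence of Brownian motion. By (12), $\mathbb E\,e^{-\operatorname{tr}U_t}\leq\mathbb E\,e^{-A_t}\to0$. This proves (ii). $\square$

## III. Discrete recursion in the continuum limit

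We now prove (iii) from the identity (11), without stochastic calculus. Assume $\nu>0$ and fix $p\in(0,1]$ with $p<\nu$. For random positive semidefinite matrices $X,X'$, define the following distance between their laws, which may be infinite:

$$
d(X,X')=\sup_{\Theta\in\mathcal P}\frac{\big|\mathbb E\,e^{-\operatorname{tr}\Theta X}-\mathbb E\,e^{-\operatorname{tr}\Theta X'}\big|}{\sum_i\Theta_{ii}^{\,p}}.
$$

It is modelled on the Fourier metrics of kinetic theory [12]. We have $|e^{-x}-e^{-y}|\leq|x-y|^p$ for $x,y\geq0$, and $(\operatorname{tr}\Theta)^p\leq\sum_i\Theta_{ii}^p$. Hence $d(Z_0,U_*)\leq\mathbb E\|Z_0-U_*\|^p$, which is finite by (A1).

Below, $C$ denotes constants that depend only on $N,\beta,m,p$.

### A. One step is a contraction

Write $TX=S\xi S$ for one step of (2), where $S=\sqrt{\epsilon I+X}$ and $\xi$ is independent of $X$. Then $\operatorname{tr}(\Theta\,TX)=\operatorname{tr}(\xi\,S\Theta S)$.

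The matrices $S\Theta S$ and $\sqrt\Theta\,S^2\sqrt\Theta$ have the same spectrum, and the law of $\xi$ is invariant under orthogonal or unitary conjugation. Conditionally on $X$, we may therefore replace one by the other. This gives the discrete form of (12):

$$
\mathbb E\,e^{-\operatorname{tr}\Theta\,TX}=\mathbb E\,e^{-\epsilon\operatorname{tr}Y-\operatorname{tr}YX},\qquad Y=\sqrt\Theta\,\xi\sqrt\Theta. \tag{13}
$$

By the same invariance, $Y_{ii}$ has the law of $\Theta_{ii}\,\xi_{11}$. Conditioning on $Y$ in (13), we obtain

$$
d(TX,TX')\leq\rho\,d(X,X'),\qquad\rho=\mathbb E\,\xi_{11}^{\,p}. \tag{14}
$$

### B. Expansion at small $\epsilon$

Put $\epsilon=\tau^2$ with $|\tau|\leq1$, and write $\xi=\exp(\gamma\tau^2I+\sigma\tau B)$, where $B$ is a copy of $B_1$ independent of $U_*=V^{-1}$. By (1), the derivatives in $\tau$ satisfy

$$
\xi'(0)=\sigma B,\qquad\mathbb E\,\xi''(0)=2mI. \tag{15}
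$$

By (13), the Laplace transform of $TU_*$ at $\Theta$ is

$$
f(\tau)=\mathbb E\,e^{-x(\tau)},\qquad x(\tau)=\operatorname{tr}\big[\xi\,(M+\tau^2\Theta)\big],\qquad M=\sqrt\Theta\,U_*\sqrt\Theta .
$$

In an eigenbasis of $B$, with eigenvalues $b_i$,

$$
x(\tau)=\sum_ie^{\gamma\tau^2+\sigma\tau b_i}\,(M_{ii}+\tau^2\Theta_{ii}),\qquad0<\Theta_{ii}\leq\|V\|\,M_{ii}.
$$

Set $R=1+\|B\|+\|V\|$. Termwise differentiation gives $|x^{(k)}|\leq CR^kx$ for $1\leq k\leq4$. For these $k$ it follows that

$$
|\partial_\tau^ke^{-x}|\leq CR^4(x+x^4)e^{-x}\leq CR^4x^p\leq CR^4e^{\sigma\|B\|}(1+\|U_*\|)^p(\operatorname{tr}\Theta)^p .
$$

The last expression is integrable by (A1). Hence $f$ is $C^4$, with $|f^{(4)}|\leq C(\operatorname{tr}\Theta)^p$.

The function $f$ is even, because $B$ and $-B$ have the same law. By (1), (15) and (11),

$$
f''(0)=\mathbb E\big[\big(x'(0)^2-x''(0)\big)e^{-x(0)}\big]=2\,\mathbb E\,h(\Theta,U_*)=0 .
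$$

Since $f(0)=\mathbb E\,e^{-\operatorname{tr}\Theta U_*}$, Taylor's formula yields

$$
d(TU_*,U_*)\leq C\epsilon^2. \tag{16}
$$

The entry $y(\tau)=\xi_{11}$ is a convex combination of the $e^{\gamma\tau^2+\sigma\tau b_i}$, with weights independent of $\tau$. The same differentiation gives $|\partial_\tau^ky^p|\leq CR^4e^{\sigma\|B\|}$ for $k\leq4$, so $\rho$ is also an even $C^4$ function of $\tau$. From $y(0)=1$, $\mathbb E\,y'(0)^2=2$ and $\mathbb E\,y''(0)=2m$ we find

$$
\rho=1-p(\nu-p)\,\epsilon+O(\epsilon^2). \tag{17}
$$

### C. Convergence

By (14), (16) and the triangle inequality,

$$
d(Z_{n+1},U_*)\leq\rho\,d(Z_n,U_*)+C\epsilon^2 .
$$

Iterating and using (17), we obtain for all sufficiently small $\epsilon$ and all $n$

$$
d(Z_n,U_*)\leq e^{-p(\nu-p)n\epsilon/2}\,d(Z_0,U_*)+C\epsilon. \tag{18}
$$

The Laplace transforms therefore converge when $\epsilon\to0$ and $n\epsilon\to\infty$. This proves (iii). $\square$

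## IV. Links with earlier proofs

### A. Gautié–Bouchaud–Le Doussal

The derivation in [2] obtains interacting equations for the eigenvalues by second-order perturbation theory. It solves the resulting $N$-body Fokker–Planck equation at zero flux with a Vandermonde ansatz, and returns to matrices by rotational invariance. This identifies a stationary law. Relaxation of the whole matrix, eigenvectors included, requires a further argument. Section II obtains both statements without following the eigenvalues in time.

### B. Rider–Valkó and O'Connell

The closest earlier arguments are the Feynman–Kac proof in [5], which extends a scalar argument of Baudoin and O'Connell [13], and its reworking in [6, Section 5]. They establish the matrix Dufresne identity in the form

$$
\mathbb E\,e^{-\int_0^\infty\operatorname{tr}Y_s\,ds}=\mathbb E\,e^{-\operatorname{tr}\Theta U_*},\qquad Y_0=\Theta,\quad\nu>0,
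$$

which here follows by letting $t\to\infty$ in (12).

Those proofs have two substantial inputs. The first is a second-order equation for the $K$-Bessel function of matrix argument. In [6] it comes from an intertwining relation and the self-adjointness of the invariant Laplacian on $\mathcal P$. The second is the decay of $Y$, deduced from the Lyapunov exponents of Brownian motion on the general linear group [5, Lemma 11]. In our proof, the first input is replaced by the single derivative (10), and the second by the scalar formula (7).

O'Connell also observes [6, Section 6] that, for $\beta=1$, the generator of (3) is self-adjoint with respect to (5). This offers another route to (i). To complete it, one must identify that generator in terms of the invariant Laplacian and volume, exclude explosion, and invoke an ergodic theorem for diffusions on a noncompact space. Of these steps, Section II keeps only non-explosion.

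### C. Connections with the present work

Several of our ingredients are borrowed. The relation between generators behind (12) appears, for $\beta=1$, in [6, Section 6]. The two-parameter function $F$ is the standard device for proving a duality [14, Section 4.4]. The reduction of diagonal entries to a scalar Kesten problem is used in discrete time in [11].

Integration by parts against a Wishart density is classical in statistics [15]. The function $g$ is a matrix generalized inverse Gaussian weight, whose mode is known to solve an algebraic Riccati equation [16].

Our contribution is to recognize the drift (8) as the derivative of $g$ in the direction $\Theta$ itself, and to combine this with (7), so that no analysis on the symmetric space is needed. We are not aware of an earlier proof along these lines, nor of the time-uniform bound (18).

## V. Conclusion

The convergence of the matrix Kesten diffusion follows from three facts. The drift of $e^{-\operatorname{tr}\Theta U}$ is symmetric in $\Theta$ and $U$ apart from the source term. Multiplied by the Wishart weight, this drift is a derivative along straight lines. Finally, the sourceless process has geometric Brownian motions on its diagonal.

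The size $N$ appears in none of the formulas (7), (8) and (10), and $\beta$ enters only through the choice of units. This explains why the threshold $m<\sigma^2/\beta$ is the same for every $N$.

## Appendix A: Wishart and inverse-Wishart distributions

The proofs use one classical fact about the Wishart law [17, Chapter 3], the one needed to define it:

$$
\int_{\mathcal P}(\det V)^{\nu-1}e^{-\operatorname{tr}V}\,dV<\infty\qquad\text{for every }\nu>0 .
$$

It implies the moment bound used in Section III:

$$
\mathbb E\big[\|V\|^k\,\|U_*\|^p\big]<\infty\qquad(k\geq0,\ 0\leq p<\nu). \tag{A1}
$$

Indeed, $\|U_*\|\leq\|V\|^{N-1}/\det V$, and any nonnegative power of $\|V\|$ is at most a constant times $e^{\operatorname{tr}V/2}$. After rescaling $V$, what remains is the integral above with $\nu-p$ in place of $\nu$.

We finally translate the theorem into the explicit formulas of [2]. The standard Jacobian of inversion, $dV=(\det U)^{-\beta(N-1)-2}dU$, turns (4) into (5). The Weyl integration formula and the Laguerre form of Selberg's integral [17] give the joint density of the unordered eigenvalues of $U_*$. In the units $\sigma^2=\beta$ it is

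$$
\frac1{S_N(\nu)}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^N\lambda_i^{-1-\nu-\beta(N-1)}e^{-1/\lambda_i},
\qquad
S_N(\nu)=\prod_{j=1}^N\frac{\Gamma(1+\frac{\beta j}2)\,\Gamma(\nu+\frac{\beta(j-1)}2)}{\Gamma(1+\frac\beta2)} .
$$

To obtain the density of the largest eigenvalue at $\lambda$, set $\lambda_1=\lambda$, integrate the other variables over $(0,\lambda)$, and multiply by $N$. After extracting $\lambda^{-1-\nu}e^{-1/\lambda}/S_N(\nu)$, the integrand depends on $\lambda$ only through $\prod_{j\geq2}(1-\lambda_j/\lambda)^\beta$. By monotone convergence, the integral tends to $S_{N-1}(\nu+\beta)$. Restoring the original units gives

$$
P_{\max}(\lambda)\ \underset{\lambda\to\infty}{\sim}\ \Big(\frac\beta{\sigma^2}\Big)^{\nu}\,\frac{N\,\Gamma(1+\frac\beta2)\,\Gamma(\nu+\frac{\beta N}2)}{\Gamma(1+\frac{\beta N}2)\,\Gamma(\nu)\,\Gamma(\nu+\frac\beta2)}\ \lambda^{-2+\beta m/\sigma^2}.
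$$

This agrees with Appendix C of [2]. The main text of its arXiv version prints $2/\sigma^2$ in the first factor, which is the value for $\beta=2$.

## Appendix B: Laplace transforms

We use the following form of the continuity theorem. If $X_k$ and $X$ are random positive semidefinite matrices, and $\mathbb E\,e^{-\operatorname{tr}\Theta X_k}\to\mathbb E\,e^{-\operatorname{tr}\Theta X}$ for every $\Theta\in\mathcal P$, then $X_k\to X$ in law. In particular, the Laplace transform determines the law.

This is the usual theorem for random vectors with nonnegative coordinates [18, Theorem 5.3]. To apply it, choose a basis $\Theta_1,\dots,\Theta_D$ of the self-adjoint matrices inside the open cone $\mathcal P$, and use the coordinates $\operatorname{tr}\Theta_jX\geq0$.
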